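# A Volume Proof of the Anticipated Behavior of Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd proved that if the projected cost vector in an iteration of Karmarkar's algorithm is rotationally symmetric in the hyperplane of vectors with sum zero, then a line search lowers the potential function by $\Omega(n/\ln n)$ with probability tending to one, where $n$ is the number of variables. We give a short, self-contained proof under the same assumption. Its probabilistic part is one comparison between the volumes of two balls, and it gives an explicit bound on the probability of failure. We also give a short proof of Todd's companion result for steps that go a fixed fraction of the way to the boundary.

## 1. Introduction

The purpose of this note is to simplify the proof of a theorem of Todd [8] on Karmarkar's linear programming algorithm [4]. In the worst case, an iteration of that algorithm lowers the potential function by only a constant (Anstreicher [1], McDiarmid [5]). The resulting bound for precision $2^{-q}$ is $O(qn)$ iterations, far more than is observed. Todd showed that a line search achieves a decrease of $\Omega(n/\ln n)$ with high probability when the projected cost vector is rotationally symmetric in the hyperplane of vectors with sum zero.

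The *anticipated* number of iterations, a notion due to Gonzaga and Todd [3], is the count obtained by supposing that this likely event occurs at least once in each block of iterations of some fixed length. Here it is $O(q\ln n)$. As in [8], the probabilistic assumption concerns a single iteration, and nothing is asserted about the expected running time on random problems.

The proof in [8] starts from a potential inequality quoted from [1] and a bound on the logarithm quoted from [4]. It then represents the direction by normal variables, and estimates their mean, their chi-square length and, by extreme-value theory, their maximum and minimum. Related one-step analyses based on normal variables appear in Mizuno, Todd and Ye [6] and Ye [10, Chapter 6]. Even when streamlined, this route needs the normal representation, a concentration estimate for the length, and a tail estimate for the components.

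Our proof of the main theorem needs none of these. We draw the direction from a solid ball and remove $2n+1$ slightly smaller balls, centered at the origin and at the signed coordinate vectors. Every remaining point is long and has small components, so it gives a large decrease. The removed balls have small probability because volume in dimension $n-1$ scales as the $(n-1)$st power of the radius.

The ingredients have antecedents. Inequality (3) below is a weaker form of Anstreicher's inequality [1], and we derive it in full. The observation that the ratio of the Euclidean norm to the maximum norm governs a line search, and is typically large, goes back to Nemirovsky [7]. Comparison with a smaller, shifted ball is the device used by Ball [2, Lecture 2] and Tkocz [9] to bound spherical caps. Their argument encloses the cone over a cap, and large and small caps require different enclosing balls. Removing a ball at the origin lets us dispense with both the cone and the case distinction. (The descriptions of [6,7,9,10] are from memory. No proof below depends on a cited result.)

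Section 2 describes an iteration and bounds its progress. Section 3 proves the main theorem. Section 4, which the main theorem does not need, treats steps of a fixed fraction of the distance to the boundary. Normal variables appear only there.

## 2. An Iteration of Karmarkar's Algorithm

Let $n\ge 3$, and let $e\in\mathbb R^n$ be the vector of ones. The problem is

$$
(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},
$$

where $Ae=0$, $c^Te>0$, and the optimal value is zero. Every positive feasible $x$ has $c^Tx>0$, since it is a proper convex combination of $e$ and a feasible point. The potential of such a point is

$$
f(x):=n\ln c^Tx-\sum_j\ln x_j .
$$

The algorithm starts at $x^0=e$. At a positive feasible iterate $x^k$, it sets $X:=\operatorname{diag}(x^k)$ and substitutes $x=nX\bar x/e^TX\bar x$. The problem in $\bar x$, with data $AX$ and $Xc$, satisfies the same hypotheses as $(P)$, and its current point is $e$. Its potential differs from $f$ by the constant $\ln\det X$, because $f$ is homogeneous of degree zero. In studying one iteration we may therefore keep the notation of $(P)$ and take the current point to be $e$.

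The *projected cost vector* $g$ is the orthogonal projection of $c$ onto $\{z: Az=0,\ e^Tz=0\}$. For feasible $x$, the vector $x-e$ lies in this subspace. Since $e^Tg=0$, it follows that

$$
c^Tx=c^Te+g^Tx. \tag{1}
$$

At an optimal solution $x^*$ this gives

$$
0<c^Te=-g^Tx^*\le n\|g\|_\infty . \tag{2}
$$

In particular $g\ne0$, so its largest component $g_{\max}$ is positive.

The algorithm moves to $e-tg$ for some $0<t<1/g_{\max}$. By (1), (2) and $-\ln(1-\theta)\ge\theta$, the decrease $\Delta(t):=f(e)-f(e-tg)$ satisfies

$$
\begin{aligned}
\Delta(t)&=-n\ln\Big(1-\frac{t\|g\|^2}{c^Te}\Big)+\sum_j\ln(1-tg_j)\\
&\ge\frac{t\|g\|^2}{\|g\|_\infty}+\sum_j\ln(1-tg_j),
\end{aligned}\tag{3}
$$

where $\|\cdot\|$ is the Euclidean norm. The power series of the logarithm gives $\ln(1-\theta)\ge-\theta-\theta^2$ for $|\theta|\le\frac12$. For $t_0:=1/(2\|g\|_\infty)$, the sum in (3) is thus at least $-t_0^2\|g\|^2$, and

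$$
\Delta(t_0)\ge\frac{\|g\|^2}{4\|g\|_\infty^2}. \tag{4}
$$

An exact line search does at least as well as $t_0$.

## 3. Probabilistic Analysis of the Decrease in Potential

Todd's assumption is that

$$
g \text{ has a rotationally symmetric distribution in } e^\perp:=\{z\in\mathbb R^n:e^Tz=0\}. \tag{5}
$$

The ratio in (4) depends only on the direction of $g$, which is uniform under (5). To find its distribution we may therefore fix any $\rho>0$ and take $g$ uniform in the $(n-1)$-dimensional ball

$$
\{z\in e^\perp:\ \|z\|^2\le\rho+1\}.
$$

Let $u_1,\dots,u_n$ be the unit coordinate vectors of $\mathbb R^n$. Suppose that $g$ is at distance more than $\sqrt\rho$ from each of the $2n+1$ points $0,\pm u_1,\dots,\pm u_n$. Then $\|g\|^2>\rho$. Also, for each $j$ and both signs,

$$
\rho<\|g\pm u_j\|^2=\|g\|^2+1\pm2g_j\le\rho+2\pm2g_j ,
$$

so $\|g\|_\infty<1$. Hence $\|g\|^2/\|g\|_\infty^2>\rho$.

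The points of $e^\perp$ within distance $\sqrt\rho$ of a given point of $\mathbb R^n$ lie in an $(n-1)$-dimensional ball of radius $\sqrt\rho$, centered at the projection of that point. Comparing volumes, we obtain

$$
P\Big\{\frac{\|g\|^2}{\|g\|_\infty^2}\le\rho\Big\}
\le(2n+1)\Big(\frac{\rho}{\rho+1}\Big)^{(n-1)/2}
\le(2n+1)\exp\Big(-\frac{n-1}{2\rho+2}\Big). \tag{6}
$$

For $\rho=4\kappa n/\ln n$ with $\kappa>0$ fixed, the right side is $n^{1-1/(8\kappa)+o(1)}$. Together, (4) and (6) establish the main theorem.

**Theorem 1.** *Assume (5). For every $\rho>0$, an exact line search in the direction $-g$ lowers the potential by more than $\rho/4$ with probability at least*

$$
1-(2n+1)\exp\Big(-\frac{n-1}{2\rho+2}\Big).
$$

*In particular, for each fixed $0<\kappa<1/8$, the decrease exceeds $\kappa n/\ln n$ with probability tending to one as $n\to\infty$. The same statements hold for the explicit step $t_0=1/(2\|g\|_\infty)$.*

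This contains Theorem 1 of [8], including the constant $1/8$ obtained in its proof.

To count iterations, return to the original variables. A positive feasible $x$ has $\sum_j\ln x_j\le\sum_j(x_j-1)=0$, and so

$$
n\ln\frac{c^Tx}{c^Tx^0}\le f(x)-f(x^0).
$$

A total decrease of $qn\ln2$ therefore gives precision $2^{-q}$. By (4) no iteration raises the potential, so $\lceil\kappa^{-1}q\ln2\,\ln n\rceil$ decreases of size $\kappa n/\ln n$ suffice.

**Corollary.** *In the model (5), with exact line search or with the step $t_0$, the anticipated number of iterations until $c^Tx^k\le2^{-q}c^Tx^0$ is $O(q\ln n)$.*

## 4. Probabilistic Analysis of Fixed-Fraction Steps

Now fix $0<\epsilon<1$ and let $t:=(1-\epsilon)/g_{\max}$. This step could be too long if $g_{\max}$ were much smaller than $\|g\|_\infty$. We therefore need a lower bound on $g_{\max}$, and for this independent variables are convenient.

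With this $t$, the right side of (3) depends only on the direction of $g$. As in [8], we may then evaluate it at $g=h-\mu e$, where $h_1,\dots,h_n$ are independent standard normal variables and $\mu$ is their average. All limits of random variables below are in probability. The law of large numbers gives $\mu\to0$ and $\|g\|^2/n=\|h\|^2/n-\mu^2\to1$.

Put $M:=\sqrt{2\ln n}$ and fix $0<\beta<1$. By (6) with $\rho=\beta n/M^2$, we have $\|g\|_\infty^2/M^2<\|g\|^2/(\beta n)$ with probability tending to one. In the other direction, $P\{h_j>s\}\ge\varphi(s+1)$ for $s\ge0$, where $\varphi$ is the standard normal density. By independence,

$$
P\{\max_jh_j\le\beta M\}\le\exp\big(-n\varphi(\beta M+1)\big)=\exp\big(-n^{1-\beta^2+o(1)}\big)\to0 .
$$

Since $\max_jh_j-\mu=g_{\max}\le\|g\|_\infty$ and $\beta$ can be arbitrarily close to one,

$$
g_{\max}/M\to1,\qquad \|g\|_\infty/M\to1,\qquad tM\to1-\epsilon. \tag{7}
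$$

In [8] the sum of logarithms is split at a threshold, and its upper part is handled by a truncation argument. One more term of the Taylor expansion makes both steps unnecessary. For $\theta\le1-\epsilon$,

$$
\ln(1-\theta)=-\theta-\frac{\theta^2}{2}-\int_0^\theta\frac{s^2}{1-s}\,ds
\ \ge\ -\theta-\frac{\theta^2}{2}-\frac{|\theta|^3}{3\epsilon}.
$$

Apply this with $\theta=tg_j$ and use $e^Tg=0$. The right side of (3), multiplied by $M^2/n$, is then at least

$$
\frac{\|g\|^2}{n}\Big(tM\cdot\frac{M}{\|g\|_\infty}-\frac{(tM)^2}{2}\Big)
-\frac{(tM)^3}{3\epsilon}\cdot\frac{\sum_j|g_j|^3}{nM}. \tag{8}
$$

Each $g_j$ is normal with mean zero and variance less than one. The last fraction in (8) thus has expectation $O(1/M)$, and it tends to zero by Markov's inequality. By (7), expression (8) tends to

$$
(1-\epsilon)-\frac{(1-\epsilon)^2}{2}=\frac{1-\epsilon^2}{2}.
$$

Since $M^2=2\ln n$, we arrive at the following result.

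**Theorem 2.** *Assume (5), and fix $0<\epsilon<1$ and $0<\kappa<(1-\epsilon^2)/4$. The step in the direction $-g$ that covers the fraction $1-\epsilon$ of the distance to the boundary lowers the potential by more than $\kappa n/\ln n$ with probability tending to one as $n\to\infty$.*

This contains Theorem 2 of [8]. The case $\epsilon=\frac12$ gives the remark on half steps that follows Theorem 1 there.
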